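# Semi-Definite Programming by Linear, Second-Order Cone and Small Semi-Definite Subproblems: Nearly Tight Deterministic Oracle Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each step of a potential reduction algorithm for semi-definite programming minimizes a linear function over an ellipsoid. We ask how many steps can be saved if each step may instead solve any linear program, any second-order cone program, or any semi-definite program with blocks of order at most $r$. We consider deterministic algorithms that see the linear equations only through the primal and dual solutions of such subproblems. Each subproblem contains the primal or the dual equations once, has a known strictly feasible point, and has bounded level sets.

For subproblems of polynomial size, we prove that $\Omega(\sqrt{n/K}\log(1/\epsilon))$ of them are needed for a problem of order $n$. Here $K=(r+\log n)\log n$, $\epsilon\le 1/10$ and $\log(1/\epsilon)\le\sqrt{n/K}$. In this model and range, a linear or second-order cone programming solver therefore improves the usual worst-case bound by at most a factor $O(\log n)$. Conversely, if $r$ exceeds a constant multiple of $\log n$, then $O(\sqrt{n/r}\log(1/\epsilon))$ subproblems suffice from a centered start.

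*Key words:* Semi-definite programming, Potential reduction algorithms, Extended formulations, Oracle complexity.

## 1. Introduction

We study the pair of problems

$$\text{(PSP)}\qquad \min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

$$\text{(PSD)}\qquad \max\ b^Ty\quad\text{s.t.}\quad S=C-\sum_i y_iA_i\succeq0 .$$

All matrices lie in the space $\mathcal M^n$ of symmetric matrices of order $n$, whose dimension is $d=n(n+1)/2$. We write $A\bullet B=\operatorname{tr}AB$, and use $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius and spectral norms.

A starting pair on the central path is assumed to be given. After a change of variables it is $X^0=S^0=I$. Let $L=\{u\in\mathcal M^n: A_i\bullet u=0\text{ for all }i\}$. The feasible matrices are the positive semi-definite $X\in I+L$ and $S\in I+L^\perp$, and they satisfy

$$X\bullet S=\operatorname{tr}X+\operatorname{tr}S-n. \tag{1}$$

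An instance is therefore a subspace $L$. Up to an additive constant, its optimal value is

$$\operatorname{val}(L)=\min\{\operatorname{tr}X: X\in I+L,\ X\succeq0\}.$$

A feasible pair with $X\bullet S\le\epsilon n$ determines $\operatorname{val}(L)$ to within $\epsilon n$.

Huang [11] extends a potential reduction algorithm from linear programming to this setting. His search directions minimize the linearized potential over an ellipsoid, with separate scalings for $X$ and $S$. The iteration bound is $O(\sqrt n\log(1/\epsilon))$. A larger potential parameter gives a longer projection but a worse bound. One may suspect that the ellipsoid is the obstacle, and that a richer subproblem, such as a whole linear program, would allow much longer steps.

Several methods follow this idea. Ahmadi and Hall [1] solve sequences of linear and second-order cone programs over rescaled inner approximations of the semi-definite cone. Roig-Solvas and Sznaier [20] obtain a globally convergent method of this kind. Kirschner and de Klerk [12] use cones of factor width $r$, with an iteration bound of order $\binom{n-1}{r-1}n^{3/2}$ up to logarithmic factors. For the second-order cone, a single linear program of polynomial size already gives high accuracy [3].

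No single small program approximates the semi-definite cone well. Results of this type are due to Braun, Fiorini, Pokutta and Steurer [5] and Fawzi [10] for linear programs, and to Song and Parrilo [21] for small semi-definite blocks. They do not bound the length of an adaptive sequence of subproblems, since even ellipsoids solve the problem when they are chosen adaptively. Lower bounds for interior point methods, such as [2, 18, 22], restrict the steps or the trajectory. Oracle bounds such as [9, 14] concern matrix-vector products. We know of no published lower bound for adaptive sequences of general linear or conic subproblems.

In this paper we prove such a bound for deterministic algorithms, in the oracle model of Section 2. Suppose that every subproblem has at most $N$ blocks of order at most $r$, and let

$$K=(r+\log(Nn))\log(Nn). \tag{2}$$

For $\epsilon\le1/10$, the number of subproblems needed to estimate $\operatorname{val}(L)$ within $\epsilon n$ is

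$$\Omega\Big(\min\big\{n/K,\ \sqrt{n/K}\,\log(1/\epsilon)\big\}\Big).$$

The scalings, the step lengths and the computation between subproblems are unrestricted. For $r$ at least a constant multiple of $\log n$, we also give an algorithm that uses $O(\sqrt{n/r}\log(1/\epsilon))$ subproblems of polynomial size. When the second term of the minimum is the smaller one, these bounds differ by a factor $O(\sqrt{\log n})$.

The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [16]. Lemma 2.1 adapts the hypercontractive argument of [10, 21]. The main new step is Lemma 3.2, which turns this static obstruction into an exact answer to an arbitrary subproblem.

## 2. The Subproblems

Let $3\le r\le n$. A *block of order $r$* is either a cone of positive semi-definite matrices of order at most $r$, or any convex cone, not necessarily closed, in a space of dimension at most $r$. A set $Q$ has an *$(N,r)$-lift* if

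$$Q=\{w:\ \text{there is } y \text{ with } E(w,y)=0,\ F_i(w,y)\in\mathcal K_i\ (i=1,\dots,N)\},$$

where $E$ and the $F_i$ are affine maps and the $\mathcal K_i$ are blocks of order $r$. Linear inequalities, exponential cones and three-dimensional power cones are blocks. A second-order cone or a convex quadratic inequality in $k$ variables needs $O(k)$ semi-definite blocks of order 2.

A *subproblem* is given by a closed convex function $f:\mathcal M^n\to\mathbb R\cup\{+\infty\}$ with bounded level sets, whose epigraph has an $(N,r)$-lift. It has one of two forms:

$$\text{(SP)}\quad \min\{f(u):u\in L\},\qquad\qquad \text{(SD)}\quad\min\{f(v):v\in L^\perp\}.$$

An *answer* is an optimal solution together with a multiplier. That is, it is a pair $(u,v)\in L\times L^\perp$ with $v\in\partial f(u)$ for (SP), or with $u\in\partial f(v)$ for (SD).

Let $U$ and $V$ be the spans of the matrices $u$ and $v$ in the earlier answers. We require $f$ to be finite near some point of $U$ in (SP), and near some point of $V$ in (SD). An answer then exists. If there are several, any one may be returned. An algorithm chooses each subproblem, and its output, as an arbitrary function of the earlier answers. It has no other access to $L$.

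For example, the primal direction of [11] comes from
$$f(u)=G\bullet u+\tfrac12\|X^{-1/2}uX^{-1/2}\|^2,$$
where $G$ is the gradient of the potential. The dual direction comes from a similar (SD). Optimization over a rescaled diagonally dominant or factor width cone with the current iterate in its interior is also a subproblem. So is a bounded cutting plane relaxation.

We shall use the Nesterov–Todd scaling [17]. For $X,S\succ0$ and $\mu>0$ there is a nonsingular $G$ such that

$$GXG^T=G^{-T}SG^{-1}=\sqrt\mu\,\Lambda,$$

where $\Lambda$ is diagonal and $\Lambda^2$ has the eigenvalues of $XS/\mu$. Replace primal matrices $u$ by $\mu^{-1/2}GuG^T$, dual matrices $v$ by $\mu^{-1/2}G^{-T}vG^{-1}$, and $f$ by $f/\mu$. This divides primal-dual inner products by $\mu$, and it preserves lifts and answers. We call the result the *scaled coordinates* of $(X,S,\mu)$.

Below, $a$ and $b$ are uniformly distributed in $\{-1,1\}^n$. We put $\chi(a)=(a_ia_j)_{i<j}$ and $\eta=10^{-4}$. Three known facts are needed.

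**(F1)** (Bonami [4]; see [19, Chapter 9].) If $q(a)=\theta^T\chi(a)$ and $p\ge2$, then $(\mathbb E|q|^p)^{1/p}\le(p-1)\|\theta\|$. Consequently,

$$\mathbb P(|q|>ep\|\theta\|)\le e^{-p},\qquad \mathbb P(q\le0)\ge1/324. \tag{3}$$

The first bound is Markov's inequality. For the second, the case $p=4$ and Hölder's inequality give $\mathbb E|q|\ge\|\theta\|/9$, while $\mathbb Eq=0$ gives $\mathbb E|q|\le2\|\theta\|\,\mathbb P(q\le0)^{1/2}$.

**(F2)** (Cohen et al. [7, Lemma 1].) Let a matrix have $D$ columns and let $\alpha>0$. Its rows can be multiplied by weights in $[0,1]$, at most $D/\alpha$ of them different from 1, so that every vector $g$ in the new column space satisfies $\max_jg_j^2\le\alpha\sum_jg_j^2$.

**(F3)** (Kojima, Shindoh and Hara [13].) Let $\mathcal F\subset\mathcal M^n\times\mathcal M^n$ be an affine space of dimension $d$ on which $(X-X')\bullet(S-S')\ge0$ for any two pairs. If $\mathcal F$ contains a positive definite pair, then for every $\mu>0$ it contains a positive definite pair with $XS=\mu I$.

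From $I$, the semi-definite cone extends much further in the directions $aa^T-I$ than in the opposite directions. The next lemma limits this asymmetry for sets with small lifts.

**Lemma 2.1.** *There is an absolute constant $C_1$ with the following property. Let $Q$ have an $(N,r)$-lift, and let $\kappa\ge C_1(r+\log N)\log(Nr)$. Let $z_a$ be a linear function of $\chi(a)$, and suppose that $\mathbb P(c+z_a\in Q)\ge1-2\eta$ for some point $c$. Then there is $\bar z\in\operatorname{conv}\{z_a\}$ such that*

$$\mathbb P(c+\bar z-z_b/\kappa\in Q)\ge1-\eta .$$

*Proof.* When $c+z_a\in Q$, choose a corresponding $y_a$ and put $Y_i(a)=F_i(c+z_a,y_a)\in\mathcal K_i$. Otherwise put $Y_i(a)=0$.

Let $M=Nr^2/\eta$. Apply (F2), with $\alpha=M2^{-n}$, to the matrix with rows $(Y_1(a),\dots,Y_N(a))$. Call the weights $w(a)$, and reset $w(a)=0$ when $c+z_a\notin Q$. Then $\mathbb P(w\ne1)\le3\eta$.

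Call a linear functional $\ell$ *positive* for block $i$ if $g(a)=w(a)\ell(Y_i(a))$ is nonnegative for all $a$. In that case $(\max g)^2\le M\,\mathbb Eg^2\le M\max g\cdot\mathbb Eg$, so $\max g\le M\,\mathbb Eg$. Hölder's inequality and (F1), with $p=\log M$, give

$$\|\mathbb E[g\chi]\|\le e\log M\cdot\mathbb Eg. \tag{4}$$

Let bars denote $w$-weighted averages, for instance $\bar\chi=\mathbb E[w\chi]/\mathbb Ew$. The entries of $\chi$ are orthonormal with mean zero, so $\|\mathbb E[w\chi]\|\le\sqrt{3\eta}$. By (F1), $\mathbb E[(1-w)(\theta^T\chi)^2]\le9\sqrt{3\eta}\,\|\theta\|^2$. Therefore

$$\Gamma=\mathbb E[w(\chi-\bar\chi)(\chi-\bar\chi)^T]\succeq I/2.$$

Define the signed weights

$$\omega_b(a)=\frac{w(a)}{\mathbb Ew}-\frac{w(a)}\kappa\,\chi(b)^T\Gamma^{-1}(\chi(a)-\bar\chi).$$

They satisfy $\mathbb E_a\omega_b=1$ and $\mathbb E_a[\omega_b\chi]=\bar\chi-\chi(b)/\kappa$. Take the affine combination of the points $(c+z_a,y_a)$ with these weights. It satisfies the equations of the lift, and its first component is $c+\bar z-z_b/\kappa$. It remains to show that, for most $b$, all the blocks $Y_i^b=\mathbb E_a[\omega_bY_i]$ lie in $\mathcal K_i$.

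For a positive $\ell$ we have $\ell(Y_i^b-\bar Y_i)=-\theta^T\chi(b)/\kappa$, where $\theta=\Gamma^{-1}\mathbb E[g(\chi-\bar\chi)]$. By (4), $\|\theta\|\le8\log M\cdot\ell(\bar Y_i)$.

Put $p=\log(9^rN/\eta)$, and choose $C_1$ so that $\kappa\ge32ep\log M$. Fix at most $9^r$ positive functionals for each block. By (3), with probability at least $1-\eta$ all of them satisfy

$$|\ell(Y_i^b-\bar Y_i)|\le\ell(\bar Y_i)/4. \tag{5}$$

We now choose these functionals.

Suppose $\mathcal K_i$ is a semi-definite cone. The range of $\bar Y_i$ contains that of every $Y_i(a)$ with $w(a)>0$. After restricting to this range and applying a congruence, we may assume $\bar Y_i=I$. Take $\ell(Y)=x^TYx$, with $x$ in a $1/4$-net of the unit sphere of size at most $9^r$. Then (5) gives $\|Y_i^b-I\|_\infty\le1/2$, so $Y_i^b\in\mathcal K_i$.

Otherwise, let $\mathcal K'$ be the cone generated by the $Y_i(a)$ with $w(a)>0$, and work in its span. The point $\bar Y_i$ is interior to $\mathcal K'$. Let $\mathcal L$ be the compact set of functionals that are nonnegative on $\mathcal K'$ and equal to 1 at $\bar Y_i$. Take a maximal $1/2$-separated subset of $\mathcal L$ in the norm with unit ball $\operatorname{conv}(\pm\mathcal L)$. It has at most $5^r$ elements, and it determines $\max_{\ell\in\mathcal L}|\ell(\cdot)|$ within a factor 2.

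By (5), $\ell(Y_i^b)\ge1/2$ for every $\ell\in\mathcal L$. Hence $Y_i^b$ is interior to $\mathcal K'$; this is also true if $\mathcal L$ is empty. So $Y_i^b$ is a strictly positive combination of the generators, and it lies in $\mathcal K_i$. ∎

## 3. The Lower Bound with Blocks of Order $r$

In this section $N'=N+4n^2$ and $\kappa=C_1(r+\log N')\log(N'r)$. Thus $\kappa=\Theta(K)$.

Suppose that the spans $U$ and $V$ of the answers given so far are orthogonal. These answers are then valid for every $L$ with $U\subset L\subset V^\perp$. A *certificate* is a pair $X,S\succ0$ such that

$$\xi=X-I\perp V,\qquad\sigma=S-I\perp U.$$

For a certificate we put

$$\gamma=\xi\bullet\sigma,\qquad\Delta=\gamma-X\bullet S=n-\operatorname{tr}X-\operatorname{tr}S .$$

Choose subspaces with $U+\mathbb R\xi\subset L_0\subset V^\perp$ and $U\subset L_1\subset(V+\mathbb R\sigma)^\perp$. Both are consistent with the answers. The matrix $X$ is primal feasible for $L_0$, and $S$ is dual feasible for $L_1$. By (1),

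$$\operatorname{val}(L_1)-\operatorname{val}(L_0)\ge\Delta. \tag{6}$$

We shall answer the subproblems so that $\Delta$ decreases slowly. We first construct directions in which a certificate can move far with little loss in $\log\det XS$.

**Lemma 3.1.** *Let $\Lambda\succ0$ be diagonal, with $\|\Lambda\|^2\le2n$ and $\det\Lambda\ge2^{-n}$. Let $W\subset\mathcal M^n$ be a subspace of dimension $k$ containing $\Lambda^{-1}$. Suppose that $t\ge\sqrt n$ and $2kt^2\le\eta^3n^2$. Then there are matrices $z_a\perp W$, linear in $\chi(a)$, and a set $\mathcal G$ of probability at least $1-\eta$, such that for every $b\in\mathcal G$:*

1. *$\|z_b\|\ge1/4$;*
2. *the set $\mathcal G_b=\{a\in\mathcal G:|z_a\bullet z_b|\le1/t\}$ has probability at least $1-2\eta$;*
3. *for $0\le\lambda\le t$ we have $\Lambda+\lambda z_b\succ0$ and $\log\det(\Lambda+\lambda z_b)\ge\log\det\Lambda-2t$.*

*Proof.* The assumptions imply $t\le\eta n$ and $n\ge\eta^{-2}$. Let $\Pi$ be the orthogonal projection onto $\Lambda^{1/2}W\Lambda^{1/2}$, a space that contains $I$. Put

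$$B_a=(aa^T-I)/n,\qquad z_a=\Lambda^{1/2}(B_a-\Pi B_a)\Lambda^{1/2},\qquad\mathcal G=\{a:\|\Pi B_a\|\le\eta/t\}.$$

Then $z_a\perp W$. Every symmetric $Z$ satisfies

$$\mathbb E(Z\bullet B_a)^2\le2\|Z\|^2/n^2. \tag{7}$$

Hence $\mathbb E\|\Pi B_a\|^2\le2k/n^2$, and Markov's inequality gives $\mathbb P(\mathcal G)\ge1-\eta$.

Let $b\in\mathcal G$. Since $b^T\Lambda b/n=\operatorname{tr}\Lambda/n\ge1/2$,

$$\|z_b\|\ge\tfrac12-\|\Lambda\|/n-\|\Lambda\|_\infty\,\eta/t\ge\tfrac14 .$$

Next, $z_a\bullet z_b=B_a\bullet Z$ for a matrix $Z$ with

$$\|Z\|\le\|\Lambda(B_b-\Pi B_b)\Lambda\|\le4+2n\eta/t.$$

By (7), $|z_a\bullet z_b|>1/t$ has probability at most $2(4t/n+2\eta)^2\le\eta$. This proves the first two statements.

Finally, let $F=\lambda(I/n+\Pi B_b)$. Then $\Lambda+\lambda z_b\succeq\Lambda^{1/2}(I-F)\Lambda^{1/2}$. Since $\operatorname{tr}\Pi B_b=\operatorname{tr}B_b=0$, we have

$$\operatorname{tr}F\le t,\qquad\|F\|_\infty\le2\eta,\qquad\|F\|^2\le t^2/n+\eta^2\le t.$$

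Thus $I-F\succ0$ and $\log\det(I-F)\ge-\operatorname{tr}F-\|F\|^2\ge-2t$. ∎

One such move of $X$ and one of $S$ suffice to answer any subproblem.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $W$ contain $U,V,\xi,\sigma$, where $U\perp V$, $\xi\perp V$ and $\sigma\perp U$. Suppose that $\gamma=\xi\bullet\sigma$ satisfies*

$$t\le\gamma\le t^2/(128\kappa).$$

*Then for every subproblem (SP) there are $u$ and $v\in\partial f(u)$, and there are $p=\lambda z_a$ and $q=\lambda'z_b$ with $a,b\in\mathcal G$ and $\lambda,\lambda'\in[0,t]$, such that*

$$u\perp V,\quad v\perp U,\quad u\bullet v=0,\quad v\bullet(\xi+p)=0,\quad u\bullet(\sigma+q)=0,\quad|p\bullet q|\le t. \tag{8}$$

*Proof.* First let $f$ be finite, continuously differentiable and strongly convex, and let its epigraph have an $(N'-2,r)$-lift. Assume that (8) has no solution.

Let $u_0$ minimize $f$ on $U$, and put $v_0=\nabla f(u_0)$. For $w\in V^\perp\setminus U$, let $u(w)$ minimize $f$ on $U+\mathbb Rw$, and put $v(w)=\nabla f(u(w))$. These depend continuously on $w$, and $v(w)\perp U+\mathbb Rw$. All these pairs satisfy the first three conditions of (8).

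*Step 1: a sign condition.* The number $v_0\bullet(\xi+\lambda z_a)$ is nonzero for all $a\in\mathcal G$ and $\lambda\in[0,t]$. Otherwise $(u_0,v_0)$ would solve (8) with $q=0$. Replacing $f(u)$ by $f(-u)$ if necessary, we may assume that $v_0\bullet\xi<0$. All these numbers are then negative.

Let $b\in\mathcal G$, $a\in\mathcal G_b$ and $\lambda'\in[0,t]$. We claim that

$$v(w)\bullet(\xi+tz_a)<0\qquad\text{for all }w\in\big(V+\mathbb R(\sigma+\lambda'z_b)\big)^\perp\setminus U. \tag{9}$$

The left side never vanishes, since (8) has no solution. The set of these $w$ is connected, because $U$ has codimension at least 2 in the indicated subspace. The set also contains some $w\perp v_0$, and there $v(w)=v_0$. This proves (9).

*Step 2: an extremal direction.* Let $\mathcal Z=\operatorname{span}\{z_a\}$ and $R=2t\max_a\|z_a\|$. For $z\in\mathcal Z$ we have $(\xi+z)\bullet\sigma=\gamma>0$, so $\xi+z\in V^\perp\setminus U$. Define the compact set

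$$\Omega=\{z\in\mathcal Z:\ \|z\|\le R,\ \ v_0\bullet(\xi+z)\le0,\ \ z\bullet z_b\le-4\gamma/t\text{ for some }b\in\mathcal G\}.$$

By (3), some $b\in\mathcal G$ has $v_0\bullet z_b\ge0$. Then $z=-(t/\kappa)z_b$ lies in $\Omega$ and satisfies $v_0\bullet(\xi+z)<0$. Consequently,

$$f^*:=\min_{z\in\Omega}f(u(\xi+z))<f(u_0).$$

Let $z^*$ attain this minimum, put $w^*=\xi+z^*$, and fix $b\in\mathcal G$ with $z^*\bullet z_b\le-4\gamma/t$. Convexity gives

$$f(u'+\alpha w)\ge f(u_0)+\alpha\,v_0\bullet w\qquad(u'\in U). \tag{10}$$

Hence $u(w^*)\in U+\alpha^*w^*$ with $\alpha^*>0$.

Now let

$$Q=\{z\in\mathcal Z:\ f(u'+\alpha(\xi+z))<f^*\text{ for some }u'\in U,\ \alpha>0\}.$$

By the definition of $f^*$, we have $Q\cap\Omega=\emptyset$. By (10), every $z\in Q$ satisfies $v_0\bullet(\xi+z)<0$.

A point $z\in\mathcal Z$ belongs to $Q$ exactly when $(u''+\xi+z,\zeta)\in\beta\operatorname{epi}f$ for some $u''\in U$, $\beta>0$ and $\zeta<\beta f^*$. Homogenizing the lift of $\operatorname{epi}f$ shows that $Q$ has an $(N',r)$-lift. The two additional blocks are open half-lines.

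*Step 3: many points lie in $Q$.* For $a\in\mathcal G_b$, put $\hat z=(z^*+tz_a)/2$ and $w=\xi+\hat z$. Since $\gamma\ge t$,

$$\hat z\bullet z_b\le-2\gamma/t+\tfrac12\le-\gamma/t.$$

Thus $w\bullet(\sigma+\lambda'z_b)=\gamma+\lambda'\hat z\bullet z_b$ vanishes for some $\lambda'\in(0,t]$, and (9) applies to $w$.

Since $w^*=2w-(\xi+tz_a)$ and $v(w)\perp w$, we obtain $v(w)\bullet w^*>0$. Therefore

$$f^*=f(u(w^*))\ge f(u(w))+\alpha^*\,v(w)\bullet w^*>f(u(w)).$$

Also $v_0\bullet w<0$, so by (10) the coefficient of $w$ in $u(w)$ is positive. Hence $(z^*+tz_a)/2\in Q$ for every $a\in\mathcal G_b$.

*Step 4: the contradiction.* By Lemma 2.1 there is $\bar z\in\operatorname{conv}\{z_a\}$ such that

$$z'=\tfrac12(z^*+t\bar z)-\frac t{2\kappa}z_{b'}\in Q$$

for all $b'$ in a set of probability at least $1-\eta$. Since $2\eta<1/324$, (3) allows us to choose such a $b'$ with $b'\in\mathcal G$ and $(z^*+t\bar z)\bullet z_{b'}\le0$. Then

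$$z'\bullet z_{b'}\le-\frac t{32\kappa}\le-\frac{4\gamma}t,\qquad\|z'\|\le R,\qquad v_0\bullet(\xi+z')<0.$$

So $z'\in Q\cap\Omega$, a contradiction.

*Step 5: general $f$.* For $0<\delta\le1$ let

$$f_\delta(u)=\min_{u'}\Big\{f(u')+\frac{\|u-u'\|^2}{2\delta}\Big\}+\frac\delta2\|u\|^2 .$$

This function is continuously differentiable and strongly convex, and its epigraph has an $(N'-2,r)$-lift. Let $(u_\delta,v_\delta,p_\delta,q_\delta)$ solve (8) for $f_\delta$, and let $u'_\delta$ attain the inner minimum at $u_\delta$. Then $v_\delta-\delta u_\delta\in\partial f(u'_\delta)$.

Let $f$ be finite near $\bar u\in U$. Since $v_\delta$ is orthogonal to $\bar u$ and $u_\delta$,

$$f_\delta(\bar u+h)\ge f_\delta(u_\delta)+v_\delta\bullet h .$$

For small $h$ the left side is bounded above, uniformly in $\delta$. The function $f$ is bounded below and has bounded level sets. It follows that $v_\delta$ and $u'_\delta$ are bounded, and that $u_\delta-u'_\delta\to0$ as $\delta\to0$. The graph of $\partial f$ is closed, so a limit point solves (8) for $f$. ∎

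The assumptions of Lemma 3.2 are symmetric in the primal and the dual, so the lemma also applies to (SD).

After many moves the certificate must be centered again. Call it *centered* if, for some $\mu>0$,

$$XS=\mu I,\qquad10n\mu\le\Delta\le98n\mu .$$

**Lemma 3.3.** *If a certificate satisfies $X\bullet S\le\Delta/8$, then there is a centered certificate for the same $U$ and $V$ with $\Delta'\ge\Delta/5$.*

*Proof.* Consider the affine space

$$\mathcal F=\{(X+u+\alpha\xi,\ S+y+\alpha\sigma):\ u\in U,\ y\perp U+\mathbb R\xi,\ \alpha\in\mathbb R\}.$$

Since $\gamma>0$, we have $\xi\notin U$, and so $\mathcal F$ has dimension $d$. Moreover, $(u+\alpha\xi)\bullet(y+\alpha\sigma)=\alpha^2\gamma\ge0$.

Let $\mu'=\gamma/(44n)$. By (F3), $\mathcal F$ contains a positive definite pair with $X'S'=\mu'I$. It is a certificate, since

$$\xi'=(1+\alpha)\xi+u\perp V,\qquad\sigma'=(1+\alpha)\sigma+y\perp U.$$

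We have $\gamma'=(1+\alpha)^2\gamma$ and

$$\alpha^2\gamma=(X'-X)\bullet(S'-S)\le n\mu'+X\bullet S\le\gamma/44+\gamma/9<\gamma/4 .$$

Hence $11n\mu'\le\gamma'\le99n\mu'$. The new certificate is therefore centered, and $\Delta'\ge10\gamma/44\ge\Delta/5$. ∎

We can now prove the main result.

**Theorem 3.4.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $K$ be given by (2). Suppose that a deterministic algorithm in the model of Section 2 uses at most $T$ subproblems, where $1\le T\le c_2n/K$. Then there are two instances $L_0,L_1$, and one sequence of answers valid for both, such that*

$$\operatorname{val}(L_1)-\operatorname{val}(L_0)\ge\frac{3n}5\exp\Big(-C_2T\sqrt{K/n}\Big). \tag{11}$$

*Their common number $m$ of independent equations may be prescribed anywhere between $T+1$ and $d-T-1$.*

*Consequently, for $\epsilon\le1/10$, a deterministic algorithm that always estimates $\operatorname{val}(L)$ within $\epsilon n$ needs, in the worst case,*

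$$\Omega\Big(\min\big\{n/K,\ \sqrt{n/K}\,\log(1/\epsilon)\big\}\Big)$$

*subproblems.*

*Proof.* Put $t=(12800\kappa n)^{1/2}$. If $c_2$ is small enough, then $2(2T+4)t^2\le\eta^3n^2$. Start with $U=V=\{0\}$ and the centered certificate $X=S=I/5$, for which $\Delta=3n/5$.

Divide the run into phases of $\lfloor n/(4t)\rfloor$ subproblems. Each phase starts with a centered certificate, whose parameter $\mu$ is kept for the whole phase. We claim that the subproblems can be answered so that $\Delta$ is constant during the phase and, after $j$ answers,

$$|X\bullet S/\mu-n|\le jt,\qquad\log\det(XS/\mu)\ge-4jt. \tag{12}$$

Suppose that this holds before a subproblem, and pass to the scaled coordinates of $(X,S,\mu)$. Since $jt\le n/4$, we have there

$$\|\Lambda\|^2\le5n/4,\qquad\det\Lambda\ge e^{-n/2},\qquad10n\le\gamma\le100n .$$

Let $W$ be spanned by $U,V,\xi,\sigma,\Lambda,\Lambda^{-1}$. Its dimension is at most $2T+4$, so Lemmas 3.1 and 3.2 apply.

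Return the pair $(u,v)$ of Lemma 3.2, and replace $(X,S)$ by $(X+p,S+q)$. By (8), the new spans are orthogonal and the new pair is a certificate. Since $p,q\perp W$, both $\gamma$ and $X\bullet S$ change by exactly $p\bullet q$. Thus $\Delta$ is unchanged. The bound $|p\bullet q|\le t$ and the third statement of Lemma 3.1 give (12) for $j+1$.

At the end of the phase, $X\bullet S\le5n\mu/4\le\Delta/8$. Lemma 3.3 then supplies the certificate for the next phase. This happens at most $8tT/n$ times, so the final certificate has

$$\Delta\ge\tfrac{3n}5\,5^{-8tT/n}.$$

Now (11) follows from (6). The range of $m$ follows from $\dim U,\dim V\le T$.

The algorithm has the same output on $L_0$ and $L_1$, so the right side of (11) must be at most $2\epsilon n$. Also, at least one subproblem is necessary, since both values $0$ and $n$ occur. This gives the last statement. ∎

Taking $r=3$ gives the following corollary.

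**Corollary 3.5.** *Consider deterministic algorithms in the model of Section 2 whose subproblems are linear, convex quadratic or second-order cone programs.*

1. *If the subproblems have size $n^{O(1)}$, then $\Omega(\sqrt n\log(1/\epsilon)/\log n)$ of them are needed whenever $\epsilon\le1/10$ and $\log(1/\epsilon)\le\sqrt n/\log n$.*
2. *If they have size at most $\exp(n^\alpha)$, for a fixed $0<\alpha<1/2$, then $\Omega(n^{1/2-\alpha})$ of them are needed for $\epsilon=1/10$.*

## 4. The Upper Bound with Blocks of Order $r\ge C_0\log n$

We now show that the dependence on $r$ in Theorem 3.4 is essentially correct. We compress a matrix of order $n$ into many matrices of order $r$ and penalize their eigenvalues. Random compressions of semi-definite programs were studied earlier in [6].

On $(\mathcal M^r)^N$ we use the inner product $\langle Y,Y'\rangle=N^{-1}\sum_iY_i\bullet Y_i'$, its norm, and the averaged trace $\tau(Y)=\langle Y,I\rangle$. Inequalities and matrix functions are taken block by block. Let $\lambda_+(Z)=\max\{\lambda_{\max}(Z),0\}$ and $\delta=n^{-10}$.

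**Lemma 4.1.** *There is an absolute constant $C_0\ge2$ such that, for $C_0\log n\le r\le n$ and $N=n^{90}$, there is a linear isometry $J:\mathcal M^n\to(\mathcal M^r)^N$ with the following properties. For all $Z\in\mathcal M^n$ and all $Y\succeq0$,*

$$\langle JZ,Y\rangle\le C_0\big(\lambda_+(Z)+\|Z\|/\sqrt r\big)\tau(Y)+\delta\|Z\|\|Y\|, \tag{13}$$

$$J^*Y\succeq-\big(\tau(Y)/r+\delta\|Y\|\big)I,\qquad\|J^*I\|\le\delta. \tag{14}$$

*Proof.* Taking $C_0$ large forces $n$ to be large. Let $G_1,\dots,G_N$ be independent standard Gaussian $n\times r$ matrices. Define $J_0$, with adjoint $J_0^*$, by

$$(J_0Z)_i=\frac{G_i^TZG_i-(\operatorname{tr}Z)I}r,\qquad J_0^*Y=\frac1{Nr}\sum_iG_iY_iG_i^T-\frac{\tau(Y)}rI.$$

A direct calculation gives $\mathbb E\|J_0Z\|^2=(1+1/r)\|Z\|^2$ and $\mathbb EJ_0^*I=0$. By Chebyshev's inequality, with high probability $J_0^*J_0$ and $J_0^*I$ are within $n^{-20}$ of their means. The isometry $J=J_0(J_0^*J_0)^{-1/2}$ then differs from $(1+1/r)^{-1/2}J_0$ by $O(n^{-20})$ in operator norm. This and the formula for $J_0^*$ give (14).

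For a standard Gaussian vector $g$, Bernstein's inequality [23] gives
$$|g^TZg-\operatorname{tr}Z|=O(\|Z\|\sqrt s+\|Z\|_\infty s)$$
with probability at least $1-2e^{-s}$. Take $s=4r$ and a $1/4$-net of the unit sphere of $\mathbb R^r$. For fixed $Z$ and $i$, with probability at least $1-e^{-r}$,

$$\|(J_0Z)_i\|_\infty=O(\|Z\|_\infty+\|Z\|/\sqrt r). \tag{15}$$

Let $\|Z\|=1$, and obtain $Z'$ from $Z$ by replacing the eigenvalues below $-1/\sqrt r$ with zero. Then $Z'-Z\succeq0$ has trace at most $\sqrt r$, so $J_0Z\preceq J_0Z'+I/\sqrt r$. Applying (15) to $Z'$ shows that

$$\lambda_{\max}((J_0Z)_i)\le C_0(\lambda_+(Z)+1/\sqrt r) \tag{16}$$

fails with probability at most $e^{-r}\le n^{-40}$.

Take an $n^{-20}$-net of the unit sphere of $\mathcal M^n$, with $\exp(O(n^2\log n))$ points. By Hoeffding's inequality, with high probability every net point violates (16) in at most $2n^{-40}N$ blocks. With high probability, every $G_i$ also has spectral norm at most $3\sqrt n$. In that case $\|(J_0Z)_i\|\le10n\|Z\|$ for all $Z$ and $i$.

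By the Cauchy–Schwarz inequality, the violating blocks contribute $O(n^{-19})\|Y\|$ to $\langle J_0Z,Y\rangle$. Passing from the net to all unit matrices, and from $J_0$ to $J$, adds errors of at most the same order. This proves (13). ∎

The map $J$ depends only on $n$ and $r$, and we fix it once. Put $B=8C_0$ and $\beta=1/(64B^2)$. Let $h$ be the continuously differentiable function with $h(0)=h'(0)=0$ and

$$h''(y)=n\ \ (y<-B),\qquad h''(y)=1\ \ (|y|<B),\qquad h''(y)=1/n\ \ (y>B).$$

Given an interior feasible pair $(X,S)$ and $\mu>0$, pass to scaled coordinates and write $D=\Lambda-I$. The search directions come from

$$\text{(SP}_r)\qquad\min\ D\bullet u+\tau\big(h(J(D+u))\big)\quad\text{s.t.}\quad u\in L .$$

The objective is finite and strongly convex. For a single block,

$$\operatorname{tr}h(Y)=\min_{P\succeq0,\ P'\succeq-Y-BI}\Big\{\tfrac12\|Y-P\|^2+B\operatorname{tr}P+\frac{\|P\|^2}{2(n-1)}+\frac{n-1}2\|P'\|^2\Big\}.$$

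To check this, diagonalize $Y$. Deleting the off-diagonal entries of $P$ and $P'$ preserves feasibility and cannot increase the objective, so the formula reduces to the scalar case.

Thus (SP$_r$) is a convex quadratic program with $2N$ matrix inequalities of order $r$. It is a subproblem in the sense of Section 2, with $n^{O(1)}$ blocks. With $h(y)=y^2/2$ it would give the matrix form of Darvay's direction [8].

**Lemma 4.2.** *Suppose that $\Lambda\succeq I/2$ and $\|D\|\le\sqrt r$. Let $(u,v)$ be the answer to (SP$_r$), and put*

$$X^+=\Lambda+\beta u,\qquad S^+=\Lambda-\beta v .$$

*This pair is interior feasible. Its scaled matrix $\Lambda^+$, for the same $\mu$, satisfies*

$$\Lambda^+\succeq I/2,\qquad\|\Lambda^+-I\|^2\le(1-\beta)\|D\|^2 .$$

*Proof.* Let $Y=J(D+u)$, so that $v=D+J^*h'(Y)$. Writing $(\cdot)_+$ for the positive part, define

$$P=(1-1/n)(Y-BI)_+,\qquad Q=(n-1)(-Y-BI)_+,\qquad Y_0=Y-P,\qquad A=J^*Y_0 .$$

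Then $h'(Y)=Y_0-Q$, and

$$X^+=(1-\beta)\Lambda+\beta(I+A+J^*P),\qquad S^+=(1-\beta)\Lambda+\beta(I-A+J^*Q). \tag{17}$$

Put $H=\langle Y,h'(Y)\rangle$ and $\nu=\tau(P+Q)$. Checking each eigenvalue of $Y$ gives

$$\|Y_0\|^2+B\nu\le H,\qquad\|P\|^2+\|Q\|^2=\|P\pm Q\|^2\le nH. \tag{18}$$

The equation $u\bullet v=0$ reads $\langle Y-JD,\,JD+h'(Y)\rangle=0$, that is,

$$H+\langle JD,P+Q\rangle=\|D\|^2. \tag{19}$$

Apply (13) to $Z=-D$ and use (18). This gives $H\le r+H/4+n\delta\sqrt H$. Hence

$$H\le2r,\qquad\nu\le2r/B. \tag{20}$$

We first bound the smallest eigenvalue. Let $Y_c$ be $Y$ with its eigenvalues clipped to $[-B,B]$. Then $Y_0=Y_c+(P-Q)/(n-1)$. Applying (14) to $BI\pm Y_c$ gives $\|J^*Y_c\|_\infty\le3B$. By (18) and (20), $\|P-Q\|/(n-1)\le2$. Thus $\|A\|_\infty\le4B$.

By (14), (18) and (20), we also have $J^*P\succeq-I/4$ and $J^*Q\succeq-I/4$. So (17) implies

$$X^+\succeq(\tfrac12+\tfrac\beta4)I+\beta A\succeq\tfrac14I,\qquad S^+\succeq(\tfrac12+\tfrac\beta4)I-\beta A\succeq\tfrac14I .$$

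The smallest eigenvalue of a product of two positive definite matrices is monotone in each factor. Therefore

$$\lambda_{\min}(X^+S^+)\ge(\tfrac12+\tfrac\beta4)^2-16B^2\beta^2\ge\tfrac14,$$

which proves $\Lambda^+\succeq I/2$.

Next let $Z=(X^+)^{1/2}-(S^+)^{1/2}$. The number $\operatorname{tr}\Lambda^+$ is the sum of the singular values of $(X^+)^{1/2}(S^+)^{1/2}$, so it is at least the trace of that matrix. Since $u-v=-2D+J^*(P+Q)$, equation (19) gives

$$\|\Lambda^+-I\|^2\le(X^+-I)\bullet(S^+-I)+\|Z\|^2=(1-\beta)\|D\|^2-\beta H+\|Z\|^2. \tag{21}$$

It remains to prove $\|Z\|^2\le\beta H$. We use a variant of the Powers–Størmer argument. Let $\Sigma=(X^+)^{1/2}+(S^+)^{1/2}$. Then $\Sigma\succeq I$, $\Sigma\succeq\pm Z$, and $X^+-S^+=(Z\Sigma+\Sigma Z)/2$. Let $Z_c$ be $Z$ with its eigenvalues clipped to $[-1,1]$. Computing in an eigenbasis of $Z$ gives $\|Z\|^2\le Z_c\bullet(X^+-S^+)$.

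By (17), (13), (18) and (20),

$$\begin{aligned}\|Z\|^2&\le\beta\big(2Z_c\bullet A+\langle JZ_c,P-Q\rangle\big)\\&\le\beta\Big(2\|Z\|\sqrt H+C_0\big(1+\|Z\|/\sqrt r\big)\nu+2\delta\|Z\|\sqrt{nH}\Big)\\&\le3\beta\|Z\|\sqrt H+\beta H/8 .\end{aligned}$$

Hence $\|Z\|^2\le9\beta^2H+\beta H/4\le\beta H$, and (21) completes the proof. ∎

Lemma 4.2 leads to the following algorithm.

**Algorithm with Blocks of Order $r$**

Set $X=S=I$, $\mu=1$ and $\theta=\frac\beta4\sqrt{r/n}$;
**while** $X\bullet S>\epsilon n$ **do**
**begin**
 solve (SP$_r$) in the scaled coordinates of $(X,S,\mu)$;
 replace $(X,S)$ by $(\Lambda+\beta u,\ \Lambda-\beta v)$, transformed back to the original coordinates;
 replace $\mu$ by $\mu/(1+\theta)^2$;
**end.**

**Theorem 4.3.** *Let $C_0\log n\le r\le n$ and $\epsilon\le1/2$. From the centered start $X^0=S^0=I$, the algorithm finds a feasible pair with $X\bullet S\le\epsilon n$ after $O(\sqrt{n/r}\log(1/\epsilon))$ subproblems. Each has $n^{O(1)}$ blocks of order at most $r$.*

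*Proof.* The assumptions of Lemma 4.2 hold at the start. The update of $\mu$ multiplies $\Lambda^+$ by $1+\theta$, which preserves the lower bound $I/2$. Also,

$$\|(1+\theta)\Lambda^+-I\|\le(1+\tfrac\beta4)(1-\tfrac\beta2)\sqrt r+\theta\sqrt n\le\sqrt r .$$

So the assumptions hold at every iteration. Hence $X\bullet S=\mu\|\Lambda\|^2\le4n\mu$, and $\mu=(1+\theta)^{-2k}$ after $k$ iterations. ∎

Theorems 3.4 and 4.3 together give the following corollary.

**Corollary 4.4.** *Let $C_0\log n\le r\le n$, and allow $n^{C_3}$ blocks in each subproblem, where $C_3$ is a sufficiently large fixed constant. Suppose that $\epsilon\le1/10$ and $\log(1/\epsilon)\le\sqrt{n/(r\log n)}$. In the model of Section 2, the optimal worst-case number of subproblems for a deterministic algorithm lies between*

$$\Omega\Big(\sqrt{\frac n{r\log n}}\,\log\frac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\sqrt{\frac nr}\,\log\frac1\epsilon\Big).$$

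## 5. Conclusions

For deterministic algorithms in our model, and in the stated range of accuracy, the progress available from one subproblem of polynomial size is determined, up to logarithmic factors, by the order of its largest block. Linear and second-order cone programs improve the worst-case iteration bound of the ellipsoidal step of [11] by at most a factor $O(\log n)$. Blocks of order $r\ge C_0\log n$ improve it by a factor of order $\sqrt r$, and this is optimal within $O(\sqrt{\log n})$.

These results count subproblems and do not measure running time. The subproblems of Section 4 are very large, and we made no attempt to reduce their size. The lower bound does not cover randomized algorithms, such as those based on sketched leverage scores [15]. Nor does it cover algorithms that inspect the matrices $A_i$ directly, or subproblems that couple several copies of the linear equations. We leave open whether it extends to randomized algorithms when $m$ is of order $n^2$, and whether the logarithmic gap can be closed.
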